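\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{One spare message makes noisy gradient ascent globally convergent in Bayesian Persuasion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask whether gradient ascent on a softmax signaling scheme finds the global optimum of a Bayesian Persuasion problem with logit receivers. The answer is positive if the sender is made slightly irrational too, which adds noise to the gradient steps, and if she has one more message than there are states. With $S$ states and $S+1$ messages, the iterates become $\delta$-optimal from any starting point, in a number of steps that is polynomial in $S$, in $1/\delta$ and in the inverse temperatures. The degree of the polynomial depends only on the number of states that a good message needs to pool. The method is thus a fully polynomial approximation scheme when the receivers' utilities have bounded rank. It is a polynomial approximation scheme for a fixed number of receivers at a fixed temperature, with any number of types and actions. Both requirements are needed. With $S$ messages the iterates can be trapped for an exponential time. Without noise, adding messages can be harmful: in a two-state example, gradient flow from Gaussian logits converges to full disclosure with probability tending to one as the number of messages grows, and earns an arbitrarily small fraction of the optimum.
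\end{abstract}
\newpage
\tableofcontents

\section{Introduction}

In the model of Kamenica and Gentzkow \cite{KG}, a sender commits to a signal about an unknown state in order to steer the actions of her receivers. Her problem is linear in the distribution of posteriors, but this distribution ranges over an infinite-dimensional set, and with many receivers even approximating the optimum is NP-hard \cite{DX}. General algorithms with guarantees list all the posteriors of a sparse grid and solve a linear program over them \cite{CCDEHT,CCG}.

Duboscq and de Gournay \cite{DG} proposed a much lighter method. They add a Kullback--Leibler penalty to the problem of each receiver, who then follows a logit rule (see \cite{FHT} for the structure of optimal signals with two actions). They write the signal as a softmax and climb the resulting smooth objective. They prove, under a nondegeneracy assumption, that its global maximizers approach those of the original problem. The objective is not concave, however, and their analysis does not say whether an ascent method finds these maximizers. In their experiments it often fails with few messages and improves when redundant messages are added. This raises two questions: can a local method be trusted, and how many messages does it need?

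General results on non-convex optimization do not settle these questions. Without noise, guarantees for particle methods are conditional on convergence of the limit flow \cite{CB}, or use a number of particles exponential in the dimension \cite{C}. With noise, the usual bounds are exponential in the inverse temperature \cite{RRT,NWS}. The recent work \cite{TGHSS} avoids this for neural networks whose width grows with the inverse temperature. Even for a landscape with no energy barrier, the classical estimate \cite{HKS} is a polynomial whose degree grows with the number of variables, which here is of order $S^2$.

In this work, we apply the regularization of \cite{DG} to the sender as well. Her logit strategy is then the invariant law of a noisy gradient ascent. We prove that this ascent reaches the global optimum in polynomial time with $S+1$ messages, one more than is needed to write down an optimal signal. The degree of the polynomial does not depend on $S$. To our knowledge, this is the first global guarantee for a local method in this model. We also prove that the threshold $S+1$ is exact, and that additional messages cannot replace the noise.

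The mechanism is the following. Among $S+1$ messages, one can be emptied at no cost by changing only their probabilities. A nearly empty message hardly affects the payoff, so the noise moves its posterior freely. When it meets a posterior that is worth more than the mass it takes from the other messages, it grows. The geometric idea of emptying and reusing a redundant unit is known for neural networks \cite{HV,VBB}, and the last step is the pricing step of column generation. Our task is to turn this picture into a functional inequality with polynomial constants, under the constraint of Bayes plausibility. As in \cite{ZLC}, we only control the suboptimal region and do not prove mixing.

Section \ref{sec:setting} describes the model and the algorithm. Section \ref{sec:results} states the convergence theorem, its consequences for logit and rational receivers, and the two obstructions. Section \ref{sec:examples} presents the example behind both obstructions. All proofs are in Section \ref{sec:proofs}.

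\section{Setting of the problem}\label{sec:setting}

\subsection{Notations and preliminaries}

We denote by $\Delta_n$ the probability simplex of $\R^n$ and by $e_1,\dots,e_n$ its vertices. The Euclidean norm is $|\cdot|$ and the entrywise product is $\circ$. The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

We use two known inequalities. First, a product of exponential laws of rate $\alpha$ satisfies the Poincar\'e inequality \cite[Sections 4.3 and 4.4]{BGL}
\begin{equation}\label{eq:poincare}
\mathrm{Var}(f)\le 4\alpha^{-2}\,\E|\nabla f|^2 .
\end{equation}
Second, let $P\propto e^{-V}$ be a probability measure on $\R^n$, where $V$ is $C^2$ and $\nabla V$ is $L_V$-Lipschitz. Let $0<h<1/(6L_V)$, let $B$ be a Brownian motion, and let $\rho_\tau$ be the law of
\begin{equation}\label{eq:interp}
X_\tau=X_{jh}-(\tau-jh)\nabla V(X_{jh})+\sqrt2\,(B_\tau-B_{jh}),\qquad \tau\in[jh,(j+1)h].
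\end{equation}
Then, with $f_\tau=\sqrt{d\rho_\tau/dP}$, Theorem 2 of \cite{BCESZ} states that
\begin{equation}\label{eq:fisher}
\frac1{Nh}\int_0^{Nh}4\int|\nabla f_\tau|^2\,dP\,d\tau\le\frac{2\,\KL(\rho_0|P)}{Nh}+8L_V^2\,nh .
\end{equation}

\subsection{The receivers' problem}

We follow \cite{DG}. There are $S\ge2$ states, a prior $\mu\in\Delta_S$ of full support, and $L$ receivers. Receiver $\ell$ has a private type $t_\ell$ and picks an action $a_\ell$, both in finite sets. The types are independent, with joint law $\eta$. The utilities $u_{t_\ell}(s,a_\ell)$ of the receivers and $v(s,a)$ of the sender take values in $[0,1]$.

Fix a temperature $\varepsilon\in(0,1]$ and irrational strategies $\lambda_\ell$ of full support. At the belief $\nu$, the receivers choose their actions independently, with probabilities
\[
\theta_{t_\ell,\nu}(a_\ell)\propto\lambda_\ell(a_\ell)\exp\big(\ip{u_{t_\ell}(\cdot,a_\ell)}{\nu}/\varepsilon\big).
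\]
With $\theta_{t,\nu}=\bigotimes_\ell\theta_{t_\ell,\nu}$, the gain of the sender is
\[
W^\varepsilon(\nu)=\sum_{t,a}\eta(t)\,\theta_{t,\nu}(a)\,\ip{v(\cdot,a)}{\nu}.
\]
The convergence theorem only uses the smoothness of this function, so we work with a general gain $W$.

\begin{assumption}\label{asm:smooth}
The function $W:\Delta_S\to[0,1]$ is $C^2$. For some $H\ge1$, we have $|DW(\nu)e|\le H|e|_1$ and $|D^2W(\nu)[e,e]|\le H|e|_1^2$ whenever $\sum_se(s)=0$.
\end{assumption}

\subsection{The sender's problem}

A signal with $M$ messages is a matrix $\pi=(\pi_{ms})$ whose columns lie in $\Delta_M$. The entry $\pi_{ms}$ is the probability of message $m$ in state $s$, and $\pi_m\in\R_+^S$ is the $m$-th row. The payoff of the sender is
\[
F(\pi)=\sum_m\varphi(\pi_m),\qquad \varphi(b)=\ip{\mu}{b}\,W\Big(\frac{\mu\circ b}{\ip{\mu}{b}}\Big),\qquad\varphi(0)=0 .
\]
The function $\varphi$ is positively homogeneous of degree one.

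A signal is \emph{$k$-sparse} if each row has at most $k$ nonzero entries. We denote by $\bar W_k$ the supremum of $F$ over $k$-sparse signals with any finite number of messages. The value of the problem is $\bar W=\bar W_S$, and it is attained with $S$ messages \cite{KG,DG}.

As in \cite{DG}, we optimize over logits $x\in\R^{M\times S}$, with $\pi_{ms}=e^{x_{ms}}/\sum_je^{x_{js}}$. Functions of $\pi$ are viewed as functions of $x$, and $\nabla$ always denotes the gradient in $x$. Thus
\begin{equation}\label{eq:grad}
\frac{\partial F}{\partial x_{ms}}=\pi_{ms}\big(\partial_s\varphi(\pi_m)-p_s(\pi)\big),\qquad p_s(\pi)=\sum_j\pi_{js}\,\partial_s\varphi(\pi_j).
\end{equation}
We call $p_s(\pi)$ the price of state $s$. Euler's identity gives $\sum_sp_s(\pi)=F(\pi)$.

\subsection{Regularization of the sender}

We give the sender an irrational strategy $R$ of her own. Under $R$, the columns of $\pi$ are independent with law $\mathrm{Dirichlet}(1/S,\dots,1/S)$. For an inverse temperature $\beta>0$, the mixed strategy $P$ that maximizes $\int F\,dP-\beta^{-1}\KL(P|R)$ is
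\[
dP_\beta\propto e^{\beta F}\,dR .
\]
The Langevin algorithm for $P_\beta$, written in the logits, is
\begin{equation}\label{eq:algo}
x^{n+1}_{ms}=x^n_{ms}+h\Big(\beta\,\frac{\partial F}{\partial x_{ms}}(x^n)+\frac{1-M\pi^n_{ms}}{S}\Big)+\sqrt{2h}\,G^n_{ms},
\end{equation}
where the $G^n_{ms}$ are independent standard Gaussian variables. If $\beta\to\infty$ with $h\beta$ fixed, this is plain gradient ascent.

\begin{remark}
The parameter $1/S$ is used twice. It makes the reference measure flat in the sizes of the rows, so that emptying a message costs little entropy. It also concentrates the directions of small rows near low-dimensional faces of the simplex, which keeps $S$ out of the exponent.
\end{remark}

\section{Main results}\label{sec:results}

\subsection{On the global convergence}

Throughout this subsection, $W$ satisfies Assumption \ref{asm:smooth}, and we fix
\[
M\ge S+1,\qquad 1\le k\le S,\qquad \delta\in(0,1],\qquad K=S^2H^2\beta^2\Big(\frac{12HS^2k}{\delta}\Big)^{k}.
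\]
The first result says that no set of suboptimal signals is metastable.

\begin{theorem}\label{thm:ineq}
There is an absolute constant $C_0$ such that, if
\begin{equation}\label{eq:beta}
\beta\ge C_0\Big(M^2+\frac{HS^2k^2}{\delta^2}\log^2\frac{HS}{\delta}\Big),
\end{equation}
then every $C^1$ function $f$ on the set of signals with positive entries satisfies
\[
\int_{\{F\le\bar W_k-3\delta\}}f^2\,dP_\beta\le C_0K\int|\nabla f|^2\,dP_\beta+\delta\int f^2\,dP_\beta .
\]
\end{theorem}

The constant $K$ is quadratic in $\beta$, whatever the number of local maxima of $F$. This leads to our main theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_1$ with the following property. Let $x^0\in\R^{M\times S}$ be arbitrary, let $\beta$ satisfy \eqref{eq:beta}, and let
\[
0<h\le\frac{\delta^2}{C_1KH^2\beta^2MS},\qquad N\ge\frac{C_1K}{\delta h}\Big(\beta+M|x^0|_\infty+MS\log\frac1h\Big).
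\]
Then the iterates \eqref{eq:algo} satisfy
\[
\frac1N\sum_{n=1}^N\E F(\pi^n)\ge\bar W_k-6\delta .
\]
In particular, one can take $N\le(1+|x^0|_\infty)\,(HM/\delta)^{C}\,(12HS^2k/\delta)^{2k}$.
\end{theorem}

No uniqueness or nondegeneracy of the optimum is assumed, and the bounds do not depend on the prior. The integer $k$ enters the algorithm only through $\beta$, $h$ and $N$.

\subsection{On logit and rational receivers}

Let $d$ be the dimension of the span of the vectors $u_{t_\ell}(\cdot,a)-u_{t_\ell}(\cdot,a')$, over all receivers, types and pairs of actions. It is at most $A-1$ for one receiver with one type and $A$ actions. The next lemma collects standard facts. Its last point is the sampling argument of \cite{CCDEHT}.

\begin{lemma}\label{lem:logit}
The gain $W=W^\varepsilon$ satisfies Assumption \ref{asm:smooth} with $H=L/\varepsilon^2$. Moreover, $\bar W_k=\bar W$ if $k\ge d+1$, and $\bar W_k\ge\bar W-\sqrt L/(4\varepsilon\sqrt k)$ for every $k$.
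\end{lemma}

Combined with Theorem \ref{thm:main}, it immediately gives the following.

\begin{corollary}\label{cor:logit}
Let $W=W^\varepsilon$, $M=S+1$, $x^0=0$ and
\[
k=\min\big\{S,\ d+1,\ \lceil L/(\varepsilon\delta)^2\rceil\big\}.
\]
For suitable $\beta$ and $h$, a number $N\le(LS/(\varepsilon\delta))^{Ck}$ of steps gives $\frac1N\sum_{n\le N}\E F(\pi^n)\ge\bar W-7\delta$.
\end{corollary}

By Markov's inequality, the best iterate is then $14\delta$-optimal with probability at least $1/2$. A step takes a number of real operations that is polynomial in the size of the utility tables. Hence \eqref{eq:algo} runs in time polynomial in the input, $1/\varepsilon$ and $1/\delta$ when $d$ is bounded. When $L$, $\varepsilon$ and $\delta$ are fixed, it runs in polynomial time for any numbers of states, types and actions.

\begin{remark}
These exponents are of the same kind as those obtained by listing sparse posteriors \cite{CCDEHT}, and we do not claim to improve on that approach in running time. The point is that a local rule achieves them while storing only $S(S+1)$ logits.
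\end{remark}

The same iterates also solve the unregularized problem. Let $W^0$, $F^0$ and $\bar W^0$ be the gain, the payoff and the value for rational receivers who break ties in favor of the sender. A \emph{plan} $\sigma$ assigns an action $\sigma_{t_\ell}$ to each type of each receiver. It is \emph{admissible} at $\nu$ if all these actions are best responses. Set $v_\sigma=\sum_t\eta(t)\,v(\cdot,(\sigma_{t_\ell})_\ell)$, so that $W^0(\nu)\ge\ip{v_\sigma}{\nu}$ for each plan admissible at $\nu$. The following condition is implied by Assumption 1 of \cite{DG}.

\begin{assumption}\label{asm:forced}
For every $\nu$, there is a plan $\sigma$ admissible at $\nu$, with $W^0(\nu)=\ip{v_\sigma}{\nu}$, that is the only admissible plan at some belief $\nu_\sigma$.
\end{assumption}

\begin{corollary}\label{cor:rational}
Under Assumption \ref{asm:forced}, the iterates of Corollary \ref{cor:logit} with $\varepsilon=\delta^2$ satisfy $\frac1N\sum_{n\le N}\E F^0(\pi^n)\ge\bar W^0-C'\delta$, with $N\le(LS/\delta)^{C(d+1)}$. The constant $C'$ depends on the instance but not on $\delta$.
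\end{corollary}

\subsection{On the number of messages and the noise}

Theorem \ref{thm:main} is false for $M=S$, although an optimal signal with $S$ messages exists.

\begin{theorem}\label{thm:trap}
Let $M=S\ge2$ and $w\in(0,1/4)$. There are an instance with one logit receiver and $\bar W_2\ge1-w$, a point $x^0$ and a constant $c>0$ with the following property. For all large $\beta$, all $h\le1/(168H\beta)$ and all $N\ge1$,
\[
\mathbb P\big(F(\pi^n)>2w\text{ for some }n\le N\big)\le Ne^{-c\beta}.
\]
\end{theorem}

One could hope that many messages make the noise unnecessary, since their initial posteriors fill the simplex. The opposite can happen.

\begin{theorem}\label{thm:noiseless}
Let $w\in(0,1/4)$. There is an instance with two states and one logit receiver with three actions, in which the signal with a single message earns at least $1-w$, and for which the following holds. Let $\dot x=\nabla F(x)$ start from independent standard Gaussian logits. With probability tending to $1$ as $M\to\infty$, the flow converges to full disclosure and its payoff never exceeds $2w$.
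\end{theorem}

Here convergence to full disclosure means that the probability of some message tends to $1$ in one state and to $0$ in the other.

\section{Examples}\label{sec:examples}

\subsection{The voting and hunter problems}

Rescale the utilities of the examples of \cite{DG} to $[0,1]$. The voting problem has three states, so Theorem \ref{thm:main} applies with four messages. The hunter problem has $81$ states and $d\le8$. The theorem applies with $82$ messages and $k=9$.

\subsection{Guessing or abstaining}\label{sec:guess}

The prior is uniform. A single receiver, with one type and uniform $\lambda$, either guesses the state ($a\in\{1,\dots,S\}$) or abstains ($a=0$). For $\zeta\in(0,1/8]$ and $a\ge1$, set
\[
u(s,a)=\mathbf 1_{\{a=s\}},\quad u(s,0)=\tfrac12+\zeta,\qquad v(s,a)=w\,\mathbf 1_{\{a=s\}},\quad v(s,0)=1 .
\]
As $\varepsilon\to0$, we have $W^\varepsilon(\nu)\to1$ if $\max_s\nu(s)<\frac12+\zeta$. The logit weights of strictly suboptimal actions vanish exponentially fast together with their derivatives, so
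\begin{equation}\label{eq:limit}
W^\varepsilon(\nu)\to w\,\nu(s)\quad\text{in $C^1$ on compact subsets of }\{\nu(s)>\tfrac12+\zeta\}.
\end{equation}
For small $\varepsilon$, silence therefore earns at least $1-w$. So does the $2$-sparse signal that announces the unordered pair formed by the true state and a uniformly drawn other state. Full disclosure earns $F_{\rm full}=W^\varepsilon(e_1)\le2w$.

Full disclosure is nevertheless locally optimal, because a little pooling only produces wrong guesses. With $S$ messages, each message is busy revealing one state and none is free to explore. With very many messages and no noise, the single largest initial logit absorbs its state before the other messages have moved. These two facts give Theorems \ref{thm:trap} and \ref{thm:noiseless}.

\section{Conclusion}

Smoothing the receivers makes gradients available. Smoothing the sender and giving her one spare message makes them sufficient to find the global optimum, in polynomial time when good messages pool few states. Neither the spare message nor the regularization of the sender can be dropped. Our constants are far from practical, and our results concern gradient steps rather than the BFGS updates used in \cite{DG}. It remains open whether far fewer than $S$ messages suffice at moderate temperatures when the receivers have few actions.

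\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:logit}}

Fix a type profile $t$ and a direction $e$ with $\sum_se(s)=0$ and $|e|_1=1$. For $a$ of law $\theta_{t,\nu}$, set
\[
X=\ip{v(\cdot,a)}{\nu},\qquad X'=\ip{v(\cdot,a)}{e},\qquad Y=\varepsilon^{-1}\sum_\ell\ip{u_{t_\ell}(\cdot,a_\ell)}{e}.
\]
Then $X\in[0,1]$, $|X'|\le1/2$ and, by independence, $\mathrm{Var}(Y)\le L/(4\varepsilon^2)$. The first two derivatives of $\E X$ in the direction $e$ are
\[
\E X'+\mathrm{Cov}(X,Y)\quad\text{and}\quad2\,\mathrm{Cov}(X',Y)+\E\big[(X-\E X)(Y-\E Y)^2\big].
\]
Both are at most $L/\varepsilon^2$ in absolute value. Averaging over $t$ gives the first claim.

Given $\nu$, consider the polytope of beliefs that have the same inner products as $\nu$ with all utility differences. On this polytope each $\theta_{t,\cdot}$ is constant, so $W^\varepsilon$ is linear. Its vertices have at most $d+1$ nonzero entries. Splitting each posterior into these vertices preserves the payoff, which gives the second claim.

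Finally, split $\nu$ into the empirical measures $\hat\nu$ of $k$ independent samples from $\nu$. For one type of one receiver, let $U_a=\ip{u_{t_\ell}(\cdot,a)}{\hat\nu-\nu}/\varepsilon$. Since $\E U_a=0$, Jensen's inequality and Hoeffding's lemma give
\[
\E\,\KL(\theta_{t_\ell,\nu}|\theta_{t_\ell,\hat\nu})=\E\log\sum_a\theta_{t_\ell,\nu}(a)e^{U_a}\le\frac1{8k\varepsilon^2}.
\]
By Pinsker's inequality, the expected total variation distance between $\theta_{t,\nu}$ and $\theta_{t,\hat\nu}$ is at most $\sqrt L/(4\varepsilon\sqrt k)$. Replacing $\theta_{t,\hat\nu}$ by $\theta_{t,\nu}$ in $W^\varepsilon(\hat\nu)$ gives a variable of mean $W^\varepsilon(\nu)$. The third claim follows.

\subsection{Proof of Theorem \ref{thm:ineq}}

Differentiating $\varphi$ and using Assumption \ref{asm:smooth}, we get
\begin{equation}\label{eq:phi}
|\partial_s\varphi|\le3H\mu(s),\qquad|D^2\varphi(b)[e,e]|\le\frac{4H\,|\mu\circ e|_1^2}{\ip{\mu}{b}} .
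\end{equation}
We write $P=P_\beta$ and assume that $f$ and $\nabla f$ lie in $L^2(P)$, as otherwise there is nothing to prove. Set
\[
\alpha=\frac1S,\quad\kappa=\frac1{6H\beta},\quad r_*=\frac1{2\sqrt{H\beta}},\quad\varrho=\Big(\frac{\delta}{12HS^2k}\Big)^k,\quad\gamma=\frac{\delta\sqrt\beta}{8S\sqrt H}.
\]
By \eqref{eq:beta}, we have $2\kappa\le r_*\le1/(2M)$ and $\beta\ge2/\delta$. Message $m$ is called \emph{light} if $|\pi_m|_\infty\le\kappa$.

Let $\mathfrak m(db)=\prod_sb_s^{\alpha-1}db$ on $(0,\infty)^S$, and let $\mathsf D$ be the law $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ on $\Delta_S$. Since $\alpha S=1$, in the coordinates $b=r\xi$ with $r>0$ and $\xi\in\Delta_S$ we have
\begin{equation}\label{eq:polar}
\mathfrak m(db)=\Gamma(\alpha)^S\,dr\,\mathsf D(d\xi).
\end{equation}

\subsubsection{Emptying a message}

Write each row as $\pi_m=r_m\xi_m$ with $\xi_m\in\Delta_S$, and let $\Xi$ be the matrix with columns $\xi_1,\dots,\xi_S$. It is invertible $R$-almost surely, because $\det(\pi_1,\dots,\pi_S)$ is a nonzero polynomial on the set of signals.

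Up to normalization, $R$ is the measure induced by $\mathfrak m^{\otimes M}$ on the fiber where $\sum_mr_m\xi_m=(1,\dots,1)$. In \eqref{eq:polar}, replace the variables $(r_1,\dots,r_S)$ by the vector $\sum_mr_m\xi_m$. The Jacobian is $|\det\Xi|$. All densities are continuous where $\Xi$ is invertible, so the change of variables is valid on each fiber. Hence
\[
dR\propto|\det\Xi|^{-1}\prod_{m>S}dr_m\prod_{m\le M}\mathsf D(d\xi_m)
\]
on the set where all the $r_m$ are positive.

Now condition on all the $\xi_m$ and on the $r_m$ with $m>S+1$. Then $r_{S+1}$ is uniform on an interval, which is bounded because $\sum_mr_m=S$. In other words, $\pi$ is uniform on a segment
\[
\pi(\tau)=(1-\tau)\,\pi(0)+\tau\,\pi(1),\qquad0<\tau<1 .
\]
Only the first $S+1$ rows vary along it, and one of them vanishes at each endpoint. By homogeneity, $F=\sum_mr_m\varphi(\xi_m)$ is affine in $\tau$. We orient the segment so that $F$ is nonincreasing. For $\tau\le\kappa$, one of the first $S+1$ messages is light. Moreover $|\frac d{d\tau}\log\pi_{ms}|\le1/(\tau(1-\tau))$, so the derivative $f'$ along the segment satisfies
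\begin{equation}\label{eq:speed}
\tau(1-\tau)|f'|\le\sqrt{S(S+1)}\,|\nabla f| .
\end{equation}

Consider the truncated weight $\mathsf w=\exp(\beta\min\{F,\bar W_k-3\delta\})$, which is nonincreasing in $\tau$. Let $\chi$ be continuous, equal to $0$ on $[0,\kappa/2]$, equal to $1$ on $[\kappa,1]$ and affine in between. For $T<1$, an integration by parts gives
\[
\int_0^T(\chi f)^2\mathsf w\le\int_0^T(1-\tau)\big((\chi f)^2\mathsf w\big)'\le2\int_0^T(1-\tau)\,|\chi f|\,|(\chi f)'|\,\mathsf w .
\]
Thus $\int_0^1(\chi f)^2\mathsf w\le4\int_0^1(1-\tau)^2|(\chi f)'|^2\mathsf w$. Using $\chi\le2\tau/\kappa$, $|\chi'|\le2/\kappa$ and \eqref{eq:speed}, we obtain
\[
\int_0^1f^2\mathsf w\le\frac C{\kappa^2}\Big(S^2\int_0^1|\nabla f|^2\mathsf w+\int_0^\kappa f^2\mathsf w\Big).
\]
We have $\mathsf w\le e^{\beta F}$, with equality if $F\le\bar W_k-3\delta$, and $\mathsf w\le e^{-\beta\delta}e^{\beta F}$ if $F>\bar W_k-2\delta$. Let $\mathcal B_m$ be the event that $m$ is light and $F\le\bar W_k-2\delta$. Averaging over the segments yields
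\begin{multline}\label{eq:step1}
\int_{\{F\le\bar W_k-3\delta\}}f^2dP\\
\le\frac C{\kappa^2}\Big(S^2\int|\nabla f|^2dP+e^{-\beta\delta}\int f^2dP+\sum_{m\le S+1}\int_{\mathcal B_m}f^2dP\Big).
\end{multline}

\subsubsection{The law of one message given the others}

Fix $m$. Let $b=\pi_m$, and let $\pi'$ be the signal with $M-1$ messages given by $\pi'_{js}=\pi_{js}/(1-b_s)$ for $j\ne m$. Under $R$, the $b_s$ are independent $\mathrm{Beta}(\alpha,(M-1)\alpha)$ variables, and they are independent of $\pi'$. Changing $x_{ms}$ leaves $\pi'$ unchanged, and $\partial/\partial x_{ms}=b_s(1-b_s)\,\partial/\partial b_s$.

Define the cubes $Q_0=(0,\kappa]^S$ and $Q_1=(0,r_*]^S$, and set $\mathcal Df=(b_s\,\partial f/\partial b_s)_s$. On $Q_1$ we have $|\mathcal Df|\le2|\nabla_mf|$, where $\nabla_mf$ is the $m$-th row of $\nabla f$.

The gain of the message net of prices is
\[
g(b)=\varphi(b)-\ip{p(\pi')}{b}.
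\]
It is homogeneous of degree one and, by \eqref{eq:phi}, it is $6H$-Lipschitz for $|\cdot|_\infty$. We have $F(\pi)=\varphi(b)+\sum_{j\ne m}\varphi(\pi'_j-b\circ\pi'_j)$. Taylor's formula and \eqref{eq:phi} give, on $Q_1$,
\[
|F(\pi)-F(\pi')-g(b)|\le4H|b|_\infty^2\sum_{j\ne m}\ip{\mu}{\pi'_j}\le\frac1\beta .
\]
The factor $\prod_s(1-b_s)^{(M-1)\alpha-1}$ lies in $[1/2,1]$ on $Q_1$. Therefore:
\begin{itemize}
\item on $Q_1$, the conditional law $P(db|\pi')$ is proportional to $e^{\beta g(b)}\mathfrak m(db)$ times a factor in $[1/(2e),e]$;
\item on $Q_0$ we have $|\beta g|\le1$, so $F(\pi')\le\bar W_k-\delta$ on the event $\mathcal B_m$.
\end{itemize}
From now on we fix $\pi'$ with $F(\pi')\le\bar W_k-\delta$.

\subsubsection{Profitable directions are not rare}

For any $k$-sparse signal $\tilde\pi$, we have $\sum_ig(\tilde\pi_i)=F(\tilde\pi)-F(\pi')$ and $\sum_i|\tilde\pi_i|_1=S$. By homogeneity and compactness, there is a point $\xi^*\in\Delta_S$ with at most $k$ nonzero entries such that $g(\xi^*)\ge\delta/S$. Say that its support lies in $\{1,\dots,k\}$. Set $\rho=\delta/(12HS)$ and $\mathcal G=(1-\rho)\xi^*+\rho\Delta_S$. Then
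\begin{equation}\label{eq:good}
g\ge\frac\delta{2S}\quad\text{on }\mathcal G .
\end{equation}
To bound $\mathsf D(\mathcal G)$, substitute $\xi=(1-\rho)\xi^*+\rho\xi'$ and use $\xi_s^{\alpha-1}\ge1$ for $s\le k$. Dirichlet's integral and the bound $\Gamma(\alpha)\le S$ give
\begin{align*}
\mathsf D(\mathcal G)&\ge\frac{\rho^{S-1+(\alpha-1)(S-k)}}{\Gamma(\alpha)^S}\int_{\Delta_S}\prod_{s>k}(\xi'_s)^{\alpha-1}d\xi'\\
&=\frac{\rho^{k-k\alpha}}{\Gamma(\alpha)^k\,\Gamma(k+1-k\alpha)}\ge\frac{\rho^k}{S^k\,k!}\ge\varrho .
\end{align*}
Let $\mathcal C=\{r\xi:0<r\le\kappa,\ \xi\in\mathcal G\}$, which lies in $Q_0$ up to a null set. By \eqref{eq:polar}, $\mathfrak m(\mathcal C)/\mathfrak m(Q_0)=\Gamma(1+\alpha)^S\,\mathsf D(\mathcal G)$. Since $\Gamma$ is log-convex, $\Gamma(1+\alpha)^S\ge e^{\Gamma'(1)}>1/2$. Hence this ratio is at least $\varrho/2$.

\subsubsection{Exploration and growth}

Under the normalized restriction of $\mathfrak m$ to $Q_0$, the variables $\log(\kappa/b_s)$ are independent and exponential of rate $\alpha$. If $\bar f$ is the mean of $f$ for this law, \eqref{eq:poincare} gives
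\[
\int_{Q_0}(f-\bar f)^2d\mathfrak m\le4S^2\int_{Q_0}|\mathcal Df|^2d\mathfrak m .
\]
We also have $\bar f^{\,2}\,\mathfrak m(\mathcal C)\le2\int_{\mathcal C}f^2d\mathfrak m+2\int_{Q_0}(f-\bar f)^2d\mathfrak m$. It follows that
\begin{equation}\label{eq:explore}
\int_{Q_0}f^2d\mathfrak m\le\frac C\varrho\Big(\int_{\mathcal C}f^2d\mathfrak m+S^2\int_{Q_0}|\mathcal Df|^2d\mathfrak m\Big).
\end{equation}

Next fix $\xi\in\mathcal G$ and work on the ray $r\mapsto r\xi$. Hardy's inequality $\int_0^{r_*}\tilde f^2dr\le4\int_0^{r_*}(r\,\partial_r\tilde f)^2dr$ holds whenever $\tilde f(r_*)=0$, by the same integration by parts as above. We apply it to $\tilde f=\min\{1,2(1-r/r_*)\}f$. Since $(r\,\partial_rf)^2\le S|\mathcal Df|^2$, we get
\[
\int_0^\kappa f^2dr\le8S\int_0^{r_*}|\mathcal Df|^2dr+32\int_{r_*/2}^{r_*}f^2dr .
\]
By \eqref{eq:good}, $e^{\beta g}\ge1$ on the whole ray and $e^{\beta g}\ge e^\gamma$ for $r\ge r_*/2$. We integrate over $\mathcal G$ with \eqref{eq:polar} and insert the result in \eqref{eq:explore}. As $|\beta g|\le1$ on $Q_0$, this gives
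\[
\int_{Q_0}f^2e^{\beta g}d\mathfrak m\le\frac C\varrho\int_{Q_1}\big(S^2|\nabla_mf|^2+e^{-\gamma}f^2\big)e^{\beta g}d\mathfrak m .
\]
The same inequality holds for $P(db|\pi')$ with another absolute constant. Integrating over $\pi'$ yields
\begin{equation}\label{eq:step2}
\int_{\mathcal B_m}f^2dP\le\frac C\varrho\int\big(S^2|\nabla_mf|^2+e^{-\gamma}f^2\big)dP .
\end{equation}

Since $\gamma\le\beta\delta$ and $K=S^2/(36\kappa^2\varrho)$, \eqref{eq:step1} and \eqref{eq:step2} give
\[
\int_{\{F\le\bar W_k-3\delta\}}f^2dP\le CK\int\big(|\nabla f|^2+e^{-\gamma}f^2\big)dP .
\]
Finally, $\beta=64HS^2\gamma^2/\delta^2$ and $HS/\delta\ge2$, so $K\le\gamma^4(HS/\delta)^{Ck}$. Condition \eqref{eq:beta} gives $\gamma\ge\frac18\sqrt{C_0}\,k\log(HS/\delta)$. Thus $CKe^{-\gamma}\le\delta$ if $C_0$ is large enough, which proves the theorem.

\subsection{Proof of Theorem \ref{thm:main}}

Along a line of unit speed in $x$, we have $|\pi_{ms}'|\le2\pi_{ms}$ and $|\pi_{ms}''|\le4\pi_{ms}$. With \eqref{eq:phi}, this gives
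\begin{equation}\label{eq:Fsmooth}
|\nabla F|\le6H,\qquad\|\nabla^2F\|\le28H .
\end{equation}
Let $E$ be the space of logits whose columns sum to zero. Its dimension is $n_E=(M-1)S$. The softmax is a diffeomorphism from $E$ onto the positive signals, with Jacobian proportional to $\prod\pi_{ms}$. So $P_\beta$ corresponds to the density on $E$ proportional to $e^{-V}$, where
\[
V=-\beta F-\frac1S\sum_{m,s}\log\pi_{ms}.
\]
The orthogonal projection on $E$ does not change $\pi$, and it maps \eqref{eq:algo} to the Langevin algorithm for $V$. Since $\beta\ge M$, \eqref{eq:Fsmooth} gives $|\nabla V|\le7H\beta$, and we may take $L_V=29H\beta$. We apply \eqref{eq:fisher} with $X_0$ equal to the projection of $x^1$, whose law $\rho_0$ is Gaussian with covariance $2h\,\mathrm{Id}$.

On $E$ we have $-\sum_m\log\pi_{ms}=M\log\sum_me^{x_{ms}}$ and $M\max_mx_{ms}\ge\frac12\sum_m|x_{ms}|$. Hence
\[
\frac{|x|}{2S}-\beta\le V(x)\le M(|x|_\infty+\log M).
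\]
The lower bound gives $\log\int_Ee^{-V}\le\beta+n_E\log(4S\sqrt{n_E})$. Also $\E|X_0|_\infty\le2|x^0|_\infty+2$, and the differential entropy of $\rho_0$ is at least $\frac{n_E}2\log h$. Since $1/h\ge MS$, we obtain
\[
\KL(\rho_0|P_\beta)\le C\big(\beta+M|x^0|_\infty+MS\log(1/h)\big).
\]
For $C_1$ large enough, the right side of \eqref{eq:fisher} is therefore at most $\delta/(C_0K)$.

Each $\rho_\tau$ has a smooth positive density. Theorem \ref{thm:ineq} applied to $f_\tau$ shows that the average over $\tau\in[0,Nh]$ of $\mathbb P(F(X_\tau)\le\bar W_k-3\delta)$ is at most $2\delta$. As $0\le F\le1$, the average of $\E F(X_\tau)$ is at least $\bar W_k-5\delta$. Finally, for $\tau\in[jh,(j+1)h]$, \eqref{eq:interp} gives
\[
\E|F(X_\tau)-F(X_{jh})|\le6H\big(7H\beta h+\sqrt{2hMS}\big)\le\delta .
\]
Since $F(X_{jh})$ has the law of $F(\pi^{j+1})$, the main claim follows. The last statement is obtained with the smallest allowed $\beta$, the largest allowed $h$ and the smallest allowed $N$.

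\subsection{Proof of Corollary \ref{cor:rational}}

Here the constants depend on the instance but not on $\varepsilon$, which we may assume to be small. The symbols $F$ and $\bar W$ refer to $W^\varepsilon$. It suffices to show that every signal satisfies
\begin{equation}\label{eq:transfer}
\bar W^0-F^0(\pi)\le C\big(\bar W-F(\pi)+\sqrt\varepsilon\big).
\end{equation}

We first quantify a construction of \cite{DG}. Take an optimal signal for $W^0$, with message probabilities $w_m$, posteriors $\nu_m$, and plans $\sigma_m$ given by Assumption \ref{asm:forced}. Replace each vector $w_m\nu_m$ by
\[
\big(1-\sqrt\varepsilon/\min_s\mu(s)\big)\,w_m\,(\nu_m+\sqrt\varepsilon\,\nu_{\sigma_m}).
\]
These vectors sum to at most $\mu$, and we give the remainder to a new message. At the new posterior of $m$, each action of $\sigma_m$ is optimal by a margin $c\sqrt\varepsilon$. It is thus played with probability at least $1-Ce^{-c/\sqrt\varepsilon}$. Hence $\bar W\ge\bar W^0-C\sqrt\varepsilon$.

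Next, since $\mu$ is interior, the concave envelope of $W^0$ has a supporting hyperplane at $\mu$. So there is $q\in\R^S$ with $\ip q\nu\ge W^0(\nu)$ for all $\nu$ and $\ip q\mu=\bar W^0$. Fix $\nu$, and draw a plan $\sigma$ with independent components of laws $\theta_{t_\ell,\nu}$. Then $W^\varepsilon(\nu)=\E\ip{v_\sigma}\nu$.

With probability at least $1-Ce^{-1/\sqrt\varepsilon}$, all actions of $\sigma$ are $\sqrt\varepsilon$-optimal at $\nu$. For small $\varepsilon$, compactness shows that such a plan is admissible at some belief. Hoffman's bound \cite{Hof} says that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. So this belief can be taken within $C\sqrt\varepsilon$ of $\nu$, and then $\ip{q-v_\sigma}\nu\ge-C\sqrt\varepsilon$.

On the other hand, a best response $a$ has logit probability at least $\lambda_\ell(a)$. Thus $\sigma$ is admissible at $\nu$ with probability at least $c$, and in that case $\ip{q-v_\sigma}\nu\ge\ip q\nu-W^0(\nu)\ge0$. Taking expectations,
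\[
\ip q\nu-W^\varepsilon(\nu)\ge c\big(\ip q\nu-W^0(\nu)\big)-C\sqrt\varepsilon .
\]
Averaging over the posteriors of $\pi$ gives $\bar W^0-F(\pi)\ge c(\bar W^0-F^0(\pi))-C\sqrt\varepsilon$. With the first step, this proves \eqref{eq:transfer}.

\subsection{Proof of Theorem \ref{thm:trap}}

We use the instance of Section \ref{sec:guess} with $\zeta=1/8$ and a small fixed $\varepsilon$. Constants may depend on the instance. Set $J=F_{\rm full}-F$ and $I=\sum_s(1-\pi_{ss})$.

On the convex set $\{I\le1/5\}$, the posterior of message $m$ gives mass at least $4/5$ to state $m$. By \eqref{eq:limit}, on this set and for small $\varepsilon$,
\[
\frac w{2S}\le\partial_s\varphi(\pi_s)-\partial_s\varphi(\pi_m)\le\frac{2w}S\qquad(m\ne s).
\]
Integrating from the identity matrix gives $cI\le J\le CI$. By \eqref{eq:grad},
\[
\frac{\partial F}{\partial x_{ss}}=\pi_{ss}\sum_{m\ne s}\pi_{ms}\big(\partial_s\varphi(\pi_s)-\partial_s\varphi(\pi_m)\big),
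\]
so $|\nabla J|\ge cJ$ on the same set. Choose $j>0$ so small that $I\le e^{-2}/5$ on $\mathcal T=\{I\le1/5,\ J<j\}$, and choose $x^0\in\mathcal T$ with $J(x^0)\le j/2$. On $\mathcal T$ we have $F\le F_{\rm full}\le2w$. It therefore suffices to bound the probability of leaving $\mathcal T$.

Let $x^+$ be the iterate that follows $x$, and let $G$ be the corresponding noise. By \eqref{eq:Fsmooth} and $Hh\beta\le1/168$,
\[
J(x^+)-J(x)\le-\tfrac34h\beta|\nabla J|^2+Ch+\sqrt{2h}\,\ip{\nabla J}G+84Hh|G|^2 .
\]
We multiply by $\beta/4$ and use $\E e^{\ip yG+a|G|^2}=(1-2a)^{-S^2/2}e^{|y|^2/(2-4a)}$ with $a=21Hh\beta\le1/8$. This gives
\[
\E e^{\beta J(x^+)/4}\le e^{\beta J(x)/4}\exp\Big(h\beta\big(C-\tfrac\beta{10}|\nabla J(x)|^2\big)\Big).
\]
The last factor is always at most $C$. For large $\beta$, it is at most $1$ if $x\in\mathcal T$ and $J(x)\ge j/2$. So, for the chain stopped on leaving $\mathcal T$, the expectation of $e^{\beta J/4}$ grows by at most $Ce^{\beta j/8}$ per step. By Markov's inequality, the probability of leaving within $N$ steps at a point where $J\ge j$ is at most $CNe^{-\beta j/8}$.

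A step with $|x^+-x|_\infty\le1$ multiplies $I$ by at most $e^2$, so any other exit requires a longer step. The drift has size at most $7H\beta h\le1/2$. Hence such a step has probability at most $2S^2e^{-1/(16h)}\le Ce^{-\beta}$. A union bound concludes the proof.

\subsection{Proof of Theorem \ref{thm:noiseless}}

We use the instance of Section \ref{sec:guess} with $S=2$. We subtract $F_{\rm full}$ from $W=W^\varepsilon$, which does not change the flow. As a function of $\nu=\nu(1)$, the gain is now symmetric about $1/2$ and vanishes at $0$ and $1$.

The derivative $\partial_s\varphi(b)$ depends only on the odds $\omega=b_1/b_2$, and we denote it by $\varphi_s(\omega)$. It is a $C^1$ function of the posterior, hence bounded and Lipschitz in $\log\omega$. Moreover,
\begin{equation}\label{eq:vertex}
\varphi_2(\omega)=\varphi_1(1/\omega)=\tfrac12\big(W(\nu)-\nu W'(\nu)\big)=O(\omega^2)\qquad(\omega\to0).
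\end{equation}

\subsubsection{Choice of the parameters}

Let $x_1,x_2$ be independent standard Gaussian variables, let $z_s=e^{x_s}$, and set $\psi(y)=\E[z_1\varphi_1(yz_1/z_2)]$. We claim that $\zeta$ and $\varepsilon$ can be chosen so that
\begin{equation}\label{eq:psi}
\psi\le-c<0\quad\text{on }[0,2].
\end{equation}
For $y>0$, Gaussian integration by parts gives
\[
\psi(y)=y^{-1}\E[x_1\varphi(yz_1,z_2)]=\tfrac12\E\big[x_1z_1W(\nu)/\nu\big],\qquad\nu=\frac{yz_1}{yz_1+z_2}.
\]
For the function $\tilde W=-w\min\{\nu,1-\nu\}$, the same quantity equals $-\frac w2\E[z_1\mathbf 1_{\{yz_1<z_2\}}]$, which is at most $-cw$ on $(0,2]$. By \eqref{eq:limit}, $(W-\tilde W)/\nu\to0$ uniformly on $\{|\nu-\frac12|\ge2\zeta\}$ as $\varepsilon\to0$. On the complement this ratio is bounded by $8$. Given $x_1$, the complement has probability $O(\zeta)$, uniformly in $y$. Taking $\zeta$ small and then $\varepsilon$ small proves \eqref{eq:psi}.

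In particular $\varphi_1(0)<0$. We multiply $W$ by a constant, which rescales time, so that $\varphi_1(0)=-1$. From now on constants depend on the instance but not on $M$.

\subsubsection{The initial logits}

Let $z_{ms}=e^{x_{ms}}$, $q_{ms}=1/z_{ms}$, $Z_s=\sum_mz_{ms}$ and $\omega_m=\pi_{m1}/\pi_{m2}$. By \eqref{eq:grad},
\begin{equation}\label{eq:q}
\dot q_{ms}=\frac{p_s-\varphi_s(\omega_m)}{Z_s},\qquad\dot x_{11}=\pi_{11}\sum_{m\ge2}\pi_{m1}\big(\varphi_1(\omega_1)-\varphi_1(\omega_m)\big).
\end{equation}
Set $\Lambda=\sqrt{2\log M}$ and $\iota=e^{-\Lambda/10}$, and note that $e^\Lambda=M^{o(1)}$. An entry is called \emph{large} if its initial logit is at least $0.9\Lambda$. With probability tending to one, the following facts hold at time $0$.
\begin{enumerate}
\item All logits lie in $[-\Lambda-1,\Lambda+1]$. The largest is $\Lambda+o(1)$ and exceeds all others by at least $\Lambda^{-2}$.
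\item There are at most $M^{1/5}$ large entries. In a row with a large entry, the other logit is at most $0.8\Lambda$.
\item For $s=1,2$, we have $Z_s/M=\sqrt e+O(M^{-1/3})$ and
\[
\frac1M\sum_mz_{ms}\,\varphi_s(z_{m1}/z_{m2})=\psi(1)+O(M^{-1/3}).
\]
\item We have $\frac1M\sum_mz_{m1}\varphi_1(yz_{m1}/z_{m2})=\psi(y)+o(1)$ uniformly on $[0,2]$, and likewise with the states exchanged.
\end{enumerate}
The first fact is classical for Gaussian extremes, whose top spacing is of order $1/\Lambda$. The second follows from $\mathbb P(x_{ms}\ge y\Lambda)\le M^{-y^2}$, the third from Chebyshev's inequality, and the fourth from the uniform law of large numbers.

The rest of the proof is deterministic. By symmetry we assume that the largest initial logit is $x_{11}$, and we set $q_*=q_{11}(0)=e^{-\Lambda+o(1)}$.

\subsubsection{One entry escapes}

Let $\tau_1$ be the first time at which one of four events occurs: $z_{11}$ reaches $M^{0.9}$, another $z_{ms}$ reaches $e^{2\Lambda}$, some $Z_s$ falls to $M$, or the time reaches $2eMq_*/|\psi(1)|$.

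By \eqref{eq:q}, each $q_{ms}$ moves by $O(q_*)$ before $\tau_1$. So the entries that are not large are multiplied by $1+O(\iota)$. The large ones stay above $e^{0.9\Lambda}/2$, and their sum is $O(M^{0.9})$. Consequently,
\[
Z_s=M\big(\sqrt e+O(\iota)\big),\qquad p_s=\psi(1)/\sqrt e+O(\iota).
\]
If $(m,s)$ is large, the odds of message $m$ favor $s$ by a factor at least $c/\iota$. Then $\varphi_s(\omega_m)=O(\iota)$ by \eqref{eq:vertex}. Hence all large entries satisfy
\[
\dot q_{ms}=\frac{\psi(1)+O(\iota)}{eM}<0 .
\]
The fourth event is impossible, since $q_{11}$ would have become negative. The third is excluded by the estimate on $Z_s$. For a large entry other than $(1,1)$, we have $q_{ms}-q_{11}\ge q_*(\Lambda^{-2}-O(\iota))>e^{-2\Lambda}$, which excludes the second. Therefore $z_{11}(\tau_1)=M^{0.9}$.

\subsubsection{This entry absorbs its state}

As long as the entries other than $z_{11}$ stay within a factor $2$ of their values at $\tau_1$, they satisfy $|\dot x_{ms}|\le C\pi_{ms}\le M^{-1+o(1)}$. They thus change by a factor $1+o(1)$ on $[\tau_1,\tau_1+M^{1/5}]$.

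On this interval $\omega_m=yz_{m1}/z_{m2}$, where $y=Z_2/Z_1\le2$. While $z_{11}\ge M^{0.9}$, we also have $\omega_1\ge\sqrt M$, so $\varphi_1(\omega_1)=o(1)$. By \eqref{eq:q}, the fourth fact and \eqref{eq:psi},
\[
\dot z_{11}=\frac{z_{11}^2}{Z_1^2}\,M\big(-\psi(y)+o(1)\big)\ge\frac{cMz_{11}^2}{(z_{11}+M)^2}.
\]
So $z_{11}$ increases and reaches $M^{1.1}$ at a time $\tau_2\le\tau_1+CM^{0.1}$. Set $a=1-\pi_{11}$ and $b=\pi_{12}$. At time $\tau_2$, for all $m\ge2$,
\begin{equation}\label{eq:entry}
a=M^{-0.1+o(1)},\quad b\le M^{-1+o(1)},\quad\omega_m\le M^{-0.1+o(1)},\quad\frac{\pi_{m1}}a\le M^{-1+o(1)}.
\end{equation}

\subsubsection{The other messages never recover}

Fix a small $\varkappa>0$, independent of $M$. Consider the maximal interval after $\tau_2$ on which $b\le\varkappa$ and $\omega_m\le\varkappa$ for all $m\ge2$. On this interval $a\le\varkappa$ and $1/\omega_1\le2\varkappa$. We write $\approx$ for equality up to $O(\varkappa(a+b))$, and $\lesssim$ for the corresponding inequality.

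For $m\ge2$, we have $\varphi_1(\omega_m)=-1+O(\varkappa)$ and, by \eqref{eq:vertex}, $\pi_{m2}\varphi_2(\omega_m)=O(\varkappa\pi_{m1})$. Also $\varphi_1(\omega_1)=O(\varkappa)$ and $\varphi_2(\omega_1)=-1+O(\varkappa)$. Hence $p_1=O(\varkappa)$ and $p_2\approx-b$. It follows that, for $m\ge2$,
\[
\dot x_{11}\approx a,\qquad\dot x_{m1}=-(1+O(\varkappa))\pi_{m1},\qquad\dot x_{12}\approx-b,\qquad\dot x_{m2}\approx\pi_{m2}\,b .
\]
Thus $(\log Z_1)'\approx a$ and $(\log Z_2)'\approx\Sigma b$, where $\Sigma=\sum_{m\ge2}\pi_{m2}^2\le1$.

By \eqref{eq:q}, $q_{m1}=(1+O(\varkappa))\big(q_{m1}(\tau_2)+\int_{\tau_2}^\tau Z_1^{-1}\big)$ for $m\ge2$. Adding the same positive amount to positive numbers $q_m$ does not increase $\max_mq_m^{-1}/\sum_jq_j^{-1}$. So \eqref{eq:entry} gives $\pi_{m1}\le\varkappa a$ throughout, for large $M$. We conclude that
\[
(\log a)'\approx-a,\qquad(\log b)'\approx-(1+\Sigma)b,\qquad(\log\omega_m)'\lesssim-a+\Sigma b .
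\]
For small $\varkappa$, the first two relations give $(a+b)'\le-(a+b)^2/4$. They also show, with the third, that
\[
\log\omega_m+\tfrac34\max\{0,\log(2b/a)\}
\]
is nonincreasing. Indeed, its derivative is $\lesssim-a/2$ when $2b\le a$, and $\lesssim-a/4-b/2$ when $2b\ge a$.

Since $2b<a$ at time $\tau_2$, we get $\omega_m\le\omega_m(\tau_2)=o(1)$, and also $a+b=o(1)$. The interval is therefore unbounded, and $a+b\to0$ as $\tau\to\infty$. This is convergence to full disclosure. Finally $|\varphi(b_1,b_2)|\le C\min\{b_1,b_2\}$, so the normalized payoff is $O(a+b)$. The original payoff is nondecreasing along the flow and tends to $F_{\rm full}\le2w$, which proves the theorem.

\end{document}
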